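# Energy and Receiver Complexity in Rayleigh-Faded Multi-hop CDMA Networks: A Large-System Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

*The energy cost of replacing the linear minimum mean-square error (MMSE) receiver by a $D$-stage reduced-rank receiver is determined, up to constant factors, for large multi-hop CDMA networks. The network has processing gain $N$, a fixed load below one, random binary spreading and i.i.d. Rayleigh fading. Every node must reach a fixed signal-to-interference-plus-noise ratio (SINR), and transmit powers may depend on the primary channel gains but not on the cross gains or the sequences. Channel inversion, which Betz and Poor found to minimize power with MMSE receivers, is shown to need order $N^{1/3}$ stages. An allocation in which most nodes deliberately transmit too strongly reduces this to order $(N\log N)^{1/5}$, and no allocation does better. Between these thresholds, the least average energy per bit, relative to interference-free links, is of order $N^2/D^6$.*

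## 1 Introduction

In a multi-hop network, the battery-powered nodes that transmit must also receive, so both transmit energy and receiver complexity are scarce. Betz and Poor [1] showed that MMSE receivers make such networks far more energy efficient than matched filters do. Extending the work of Tse and Hanly [2], they found that in a large network a common SINR is reached with least power when each node inverts its own channel. They left the computational cost of the better receivers for later study. This work asks how far that cost can be cut, and at what price in energy.

A standard way to cut it is the multistage Wiener filter [3], which applies a polynomial of degree less than $D$ in the covariance matrix to the desired sequence. Honig and Xiao [4] showed that the number of stages needed does not scale with the system size. Convergence in $D$ is exponential under suitable conditions [5], and the analysis has been extended to asynchronous and correlated channels [6, 7]. These results rest on the moments of the limiting spectrum. In a multi-hop network, however, a node that inverts a deep fade is very strong at every receiver but its own. Under Rayleigh fading the resulting interference power has infinite mean.

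The closest results for such spectra concern the conjugate gradient method. Our filters use the classical device of placing roots at outlying eigenvalues [8]. Velikanov and Yarotsky [9] give tight rates for power-law spectra, and Liu et al. [10] obtain a cube-root complexity for matrices of bounded trace. These results suggest the exponent $1/3$ below. Their lower bounds, like those of [11], are for specially constructed matrices. Here the matrix is the network's own covariance matrix, and the designer can reshape its spectrum through power control.

We show that this freedom lowers the exponent from $1/3$ to $1/5$ and no further, and we find the energy cost at each intermediate number of stages. The results are for i.i.d. Rayleigh fading at loads below one, with all nodes served and powers chosen from the primary gains. After giving the model in Section 2, we construct the power allocation in Section 3. Section 4 proves the matching lower bound, and Section 5 combines the two. Section 6 concludes.

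## 2 System Model

We use the model of [1, Section 4] with Rayleigh fading. There are $K$ nodes, the processing gain is $N$, and $K/N\to\beta\in(0,1)$. Node $k$ transmits to a fixed receiver $m(k)$. No receiver serves more than $qK$ nodes, where $q<1$ is fixed.

The sequences $\mathbf s_k$ are uniform on $\{\pm N^{-1/2}\}^N$. The primary power gain $H_j$, from $j$ to $m(j)$, is exponential with mean $h$. The cross gain $G_j^{(m)}$, from $j$ to any other receiver $m$, is exponential with mean $1$. All of these variables are independent.

Let $p_j$ be the transmit power of node $j$, and let $Q_j=p_jH_j$. A node does not interfere with its own reception. Call $j$ *foreign* to $k$ if $j\ne m(k)$ and $m(j)\ne m(k)$, and let $F_k$ be the set of such nodes. The interference-plus-noise covariance for node $k$ is

$$\mathbf A_k=\sigma^2\mathbf I+\sum_{j\ne k:\,m(j)=m(k)}Q_j\mathbf s_j\mathbf s_j^T+\sum_{j\in F_k}p_jG_j^{(m(k))}\mathbf s_j\mathbf s_j^T. \tag{1}$$

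The best $D$-stage receiver has SINR

$$\gamma_k^{(D)}=\max\left\{\frac{Q_k(\mathbf c^T\mathbf s_k)^2}{\mathbf c^T\mathbf A_k\mathbf c}:\ \mathbf c=r(\mathbf A_k)\mathbf s_k\ne\mathbf 0,\ \deg r<D\right\}. \tag{2}$$

Using the full covariance $\mathbf A_k+Q_k\mathbf s_k\mathbf s_k^T$ gives the same set of filters. The SINR is nondecreasing in $D$, with the matched filter at $D=1$ and the MMSE receiver at $D=N$.

Fix a target $\gamma>0$. Given the primary gains, call a power vector *$D$-feasible* if all nodes have $\gamma_k^{(D)}\ge\gamma$ with probability at least $1/2$ over the cross gains and sequences. Thus each power may depend on all the primary gains; in [1] it depends only on the node's own.

A node transmitting alone would need power $\gamma\sigma^2/H_k$, so we define its *energy overhead* as

$$E_k=\frac{Q_k}{\gamma\sigma^2}. \tag{3}$$

Feasibility implies $E_k\ge1$. When the target is met, the bits-per-joule utility of [1] is within a constant factor of its interference-free value divided by $E_k$.

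Throughout, $N$ is large, and $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We use three known facts.

**(F1)** Put $\rho=(1-\sqrt\beta)^2/2$. Call a set of sequences *regular* if its Gram matrix has all eigenvalues in $[\rho,4]$. The extreme eigenvalues for all $K$ sequences converge to $(1\pm\sqrt\beta)^2$ [15]. Hence, with probability tending to one, this set and all its subsets are regular. In a regular set, each sequence has squared distance at least $\rho$ from the span of the others. Also, for $P_j>0$, the ordered positive eigenvalues of $\sum P_j\mathbf s_j\mathbf s_j^T$ lie between $\rho$ and $4$ times the ordered $P_j$ [16, Theorem 4.5.9].

**(F2)** For a fixed symmetric $\mathbf M$ with $\|\mathbf M\|\le t$, the Hanson–Wright inequality [17] gives
$$\mathbb P\{|\mathbf s_k^T\mathbf M\mathbf s_k-N^{-1}\operatorname{tr}\mathbf M|>\eta\}\le2\exp\left(-cN\min\{\eta^2/t^2,\eta/t\}\right).$$

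**(F3)** For a finitely supported positive measure $\nu$ and $y>0$, the set of real $t$ with $|\int(t-u)^{-1}d\nu(u)|>y$ has Lebesgue measure $2\nu(\mathbb R)/y$. This is Boole's identity [18].

## 3 Power Control for Multistage Receivers

The idea is as follows. Measure interference in units of the weakest desired signal. With $D$ stages, a filter can null the few interferers above level $N/D$ and attenuate those above $t_c\approx N/D^3$. Weaker interferers pass through. A node with mean level $\pi\gg t_c$ fades below $t_c$ with probability about $t_c/\pi$. Its residual interference is therefore of order $t_c^2/\pi$, which *decreases* with its power.

We therefore raise most powers, while keeping the number of interferers above level $N/D$ small. Put $V=N/D$ and $\kappa=2\gamma\sigma^2/\rho^2$. For $J\ge1$, let

$$p_k=\kappa\pi_k,\qquad \pi_k=\max\left\{\frac1{H_k},\ \min\left\{\frac J{H_k},\ \frac V{\log(e+VH_k)}\right\}\right\}. \tag{4}$$

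Each node needs only its own primary gain, and $E_k\le2J/\rho^2$. The choice $J=1$ is channel inversion.

**Theorem 3.1.** *In the model of Section 2, there are constants $a,C_0\ge1$ for which the following hold.*

*(a) If $C_0(N\log N)^{1/5}\le D\le N^{1/3}$ and $J=aN^2/D^6$, then with probability tending to one the powers (4) give $\gamma_k^{(D)}\ge\gamma$ for all $k$.*

*(b) If $D\ge C_0N^{1/3}$, the same holds with $J=1$.*

*(c) If $D/N^{1/3}\to\infty$ and $p_k=Q/H_k$ for a fixed $Q>0$, then $\min_k\gamma_k^{(D)}/\gamma_k^{\rm MMSE}\to1$ in probability.*

### 3.1 Proof of Theorem 3.1

We first construct the filter polynomial.

**Lemma 3.2.** *Let $D\ge4$, and let $\mathbf B\succeq0$ have at most $D/4$ eigenvalues above $X>0$. Put $t_c=16X/D^2$. There is a polynomial $r$ of degree less than $D$ with $r(0)=1$ and $0\le r(t)\le\min\{1,(t_c/t)^2\}$ at every positive eigenvalue $t$ of $\mathbf B$.*

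*Proof.* Let $d=\lceil D/4\rceil$, write $t=X\sin^2\theta$, and take
$$r(t)=\left(\frac{\sin d\theta}{d\sin\theta}\right)^4\prod_{\lambda_i>X}\left(1-\frac t{\lambda_i}\right).$$
The first factor is a polynomial in $t$ of degree $2d-2\le D/2$. On $[0,X]$ it is at most $\min\{1,(X/d^2t)^2\}$, and the product lies in $[0,1]$. At the larger eigenvalues $r$ vanishes. □

*Proof of the theorem.* We may assume $D\le N$. Fix $k$ and write $\mathbf A_k=\sigma^2\mathbf I+\kappa\mathbf B$, where $\mathbf B=\sum P_j\mathbf s_j\mathbf s_j^T$. The $P_j$ are independent. They equal $\pi_jG_j$ for foreign $j$, and $\pi_jH_j\le J\le V$ otherwise. For foreign $j$ and $z\ge2$,
$$\mathbb P\{P_j>zV\}\le\mathbb P\{G_j>zVH_j\}+\mathbb E(e+VH_j)^{-z}\le\frac3{zhV}.$$
Take $z=\max\{2,24/h\}$. By the Chernoff bound, at most $D/4$ of the $P_j$ exceed $zV$, except with probability $e^{-cD}$. If the sequences are regular, Lemma 3.2 then applies with $X=4zV$, so $t_c=64zN/D^3$.

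Use the filter $\mathbf c=r(\mathbf B)\mathbf s_k$. It has $\|\mathbf c\|\le1$. Since $r$ is nonnegative on the spectrum and $r(0)=1$, (F1) gives $\mathbf c^T\mathbf s_k\ge\rho$. As $Q_k\ge\kappa$, the target is met provided that

$$\mathbf c^T\mathbf B\mathbf c\le\frac{\rho^2}{2\gamma}. \tag{5}$$

At each positive eigenvalue, $tr(t)^2\le\psi(t):=t_c\min\{1,(t_c/t)^3\}$. In particular $\mathbf c^T\mathbf B\mathbf c\le t_c$. A union bound over $k$ proves (b) for large $C_0$.

For (a), (F1) gives $\operatorname{tr}\mathbf Br(\mathbf B)^2\le\rho^{-3}\sum_j\psi(P_j)$. The function $\psi$ is nonincreasing and has integral $3t_c^2/2$. For foreign $j$, the density of $G_j$ is at most one, so
$$\mathbb E\psi(P_j)\le\tfrac32t_c^2\,\mathbb E[1/\pi_j]\le Ct_c^2\left(\frac1J+\frac{\log N}V\right).$$
For the other $j$, we have $P_j\ge\min\{J,VH_j/(3\log N)\}$ unless $H_j>N$. Since $\psi(J)\le t_c^2/J$, the same bound holds up to an additive $o(1)$. Thus
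$$\mathbb E\psi(P_j)\le C\left(\frac1a+\frac{N\log N}{D^5}\right)+o(1),$$
which is as small as we please for large $a$ and $C_0$.

Now $\psi\le t_c\le CN^{2/5}$. Apply Hoeffding's inequality to $N^{-1}\sum\psi(P_j)$, and apply (F2) to $\mathbf Br(\mathbf B)^2$, which is independent of $\mathbf s_k$. Deviations of any fixed size have probability at most $2\exp(-cN^{1/5})$. Hence (5) holds for all $k$ with probability tending to one.

For (c), apply Lemma 3.2 to $\mathbf A_k$ itself, with $X=\sigma^2+4zQV$. Its eigenvalues are at least $\sigma^2$ and $t_c\to0$, so $\|r(\mathbf A_k)\|\to0$ uniformly in $k$. The filter $\mathbf c=\mathbf A_k^{-1}(\mathbf I-r(\mathbf A_k))\mathbf s_k$ is allowed in (2). Its SINR is at least
$$Q(2\mathbf c^T\mathbf s_k-\mathbf c^T\mathbf A_k\mathbf c)\ge(1-\|r(\mathbf A_k)\|^2)\,\gamma_k^{\rm MMSE}.\qquad\square$$

## 4 Asymptotically Large Systems: A Lower Bound for Every Power Allocation

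Call a number *dyadic* if it is an integer power of two. Call the primary gains *typical* if, for every $k$ and every dyadic $T\in[1,N^{9/10}]$,

$$\#\{j\in F_k:\ T\le1/H_j<2T\}\ge c_0N/T. \tag{6}$$

Here $c_0\le1$ is a small constant. Since $|F_k|\ge(1-q)K-1$, the Chernoff and union bounds show that the gains are typical with probability tending to one.

**Theorem 4.1.** *In the model of Section 2, there is $c>0$ such that, for large $N$, typical primary gains and any $D$, every $D$-feasible power vector satisfies*

$$\frac1K\sum_{k}Q_k\ \ge\ c\,\frac{N^2}{D^6}\,\min_kQ_k. \tag{7}$$

*Moreover, a $D$-feasible vector exists only if*

$$D\ge c\,(N\log N)^{1/5}. \tag{8}$$

### 4.1 Proof of Theorem 4.1

It suffices to treat $N^{1/5}\le D\le N$. Larger $D$ is trivial, and (8) at $D=\lceil N^{1/5}\rceil$ excludes all smaller $D$.

Fix a $D$-feasible vector and a node $k$ with the smallest $Q_k$. In this section, put $F=F_k$ and $\pi_j=p_j/Q_k$, so that $\pi_j\ge1/H_j$. Write $\mathbf A_k=\sigma^2\mathbf I+Q_k\mathbf B$, where $\mathbf B=\sum P_j\mathbf s_j\mathbf s_j^T$. For $j\in F$, the $P_j$ are independent exponentials with means $\pi_j$. The other $P_j$ are fixed.

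Let $(\lambda_i,\mathbf u_i)$ be orthonormal eigenpairs of $\mathbf B$, and set
$$\mu=\sum_i(\mathbf u_i^T\mathbf s_k)^2\delta_{\lambda_i},\qquad W(r)=\int t\,r(t)^2\,d\mu(t),\qquad t_0=4/\gamma.$$
If node $k$ meets the target, some $r$ of degree less than $D$ has $\int r\,d\mu\ne0$ and $(\int r\,d\mu)^2\ge\gamma W(r)$. Then
$$\int_{t>t_0}|r|\,d\mu\le\sqrt{W(r)/t_0}\le\tfrac12\left|\int r\,d\mu\right|,$$
so $|\int r\,d\mu|\le2\max_{[0,t_0]}|r|$. After rescaling, with probability at least $1/2$ there is a polynomial with

$$\deg r<D,\qquad\max_{[0,t_0]}|r|=1,\qquad W(r)\le t_0. \tag{9}$$

We will show that $\mu$ is too widely spread for (9) to hold unless (7) and (8) do.

The *length* of a set $I\subset(0,\infty)$ will mean $|I|=\int_I dt/(t\log2)$. A *block* is an interval $[T,2T)$ with $T$ dyadic; it has length one. Put $b=4/\rho$. For $t$ in the block $[T,2T)$, define

$$n_j(t)=\frac T{\pi_j}e^{-bT/\pi_j},\qquad n(t)=\sum_{j\in F}n_j(t), \tag{10}$$

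and let $\Phi(I)=\int_In(t)\,dt/(t\log2)$. Note that $n(2T)\le2n(T)$. Let $\Omega$ be the event that the interferers' sequences are regular, so $\mathbb P(\Omega)\to1$.

We need three lemmas. The first shows that $N\mu(I)$ is seldom much smaller than $\Phi(I)$, even on very short intervals. Its proof adapts the spectral averaging of Wegner [12] and the rank-one comparison of Combes, Germinet and Klein [13].

**Lemma 4.2.** *There is a nonrandom measure $\varepsilon$ on $(0,\infty)$ of total mass at most $C$ such that, for every interval $I$ with endpoints in $(0,\infty)$ and every $x\ge1$,*

$$\mathbb P\{\Omega,\ N\mu(I)\le x\}\le\frac{Cx+\varepsilon(I)\sup_In}{\Phi(I)}. \tag{11}$$

*Proof.* For $j\in F$, let $\mathbf B_j=\mathbf B-P_j\mathbf s_j\mathbf s_j^T$, and let $f_j$ be the density of $P_j$, extended by zero to negative arguments. Define
$$w_j(t)=\frac1{\mathbf s_j^T(t\mathbf I-\mathbf B_j)^{-1}\mathbf s_j},\qquad\hat n(t)=\sum_{j\in F}w_j(t)f_j(w_j(t)).$$

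*Averaging over the cross gains.* Let $Y$ and $Y_j$ count the eigenvalues of $\mathbf B$ and $\mathbf B_j$ in $I$. Interlacing gives $|Y-Y_j|\le1$. Put
$$\xi_j=\sum_{\lambda_i\in I}P_j(\mathbf u_i^T\mathbf s_j)^2/\lambda_i,$$
so that $\sum_{j\in F}\xi_j\le Y$. Let $\chi(\lambda)=\int_{I\cap(0,\lambda)}dt/t$. First-order perturbation theory gives $\xi_j=P_j\,\partial\operatorname{tr}\chi(\mathbf B)/\partial P_j$ for almost every $P_j$.

We have $\det(t\mathbf I-\mathbf B)=(1-P_j/w_j(t))\det(t\mathbf I-\mathbf B_j)$. So, for almost every $t$, $\mathbf B$ has one more eigenvalue above $t$ than $\mathbf B_j$ if $0<w_j(t)<P_j$, and the same number otherwise. Hence
$$\operatorname{tr}\chi(\mathbf B)=\operatorname{tr}\chi(\mathbf B_j)+\int_I\mathbf 1\{0<w_j(t)<P_j\}\frac{dt}t.$$
This function of $P_j$ is Lipschitz. Integrating its derivative against $P_jf_j(P_j)$ shows that the mean of $\xi_j$ over $P_j$ alone is $\int_Iw_jf_j(w_j)\,dt/t$. Since $Y_j$ does not depend on $P_j$,

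$$1\ge\sum_{j\in F}\mathbb E\frac{\xi_j}{Y_j+1}\ge\mathbb E\,\frac{\int_I\hat n(t)\,dt/t}{Y+2}. \tag{12}$$

*Comparing $\hat n$ with $n$.* Let $\nu_j$ be the spectral measure of $\mathbf B_j$ at $\mathbf s_j$, so that $t/w_j(t)=\int t(t-u)^{-1}d\nu_j(u)$. On $\Omega$, (F1) gives $\nu_j(\{0\})\ge\rho$. Fix a block $[T,2T)$ and put $\theta_j(T)=\int_{u\ge T/2}(T/u)\,d\nu_j(u)$. For $t$ in the block, split the integral for $t/w_j(t)$ into three ranges.

- The range $u<T/2$ contributes between $\rho$ and $2$.
- The range $u>4T$ contributes at most $4\theta_j(T)$ in absolute value.
- The remaining range has mass at most $4\theta_j(T)$. By (F3) with $y=\rho/(8T)$, it contributes at most $\rho/4$ in absolute value, outside a set of length $C\theta_j(T)$.

Thus $T/3\le w_j(t)\le bT$ outside a subset of the block of length $C\theta_j(T)$. (If $\theta_j(T)>\rho/16$, this statement is trivial.) Where these bounds hold, $w_jf_j(w_j)\ge n_j(T)/3$.

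Let $Z=\{t:\hat n(t)<n(t)/6\}$ on $\Omega$, and let $Z$ be empty otherwise. Markov's inequality gives
$$|Z\cap[T,2T)|\le C\,\mathbf 1_\Omega\sum_{j\in F}\frac{n_j(T)}{n(T)}\theta_j(T).$$
On $\Omega$, the interferers other than $j$ have regular sequences, and that event does not involve $\mathbf s_j$. Averaging over $\mathbf s_j$ and using (F1),
$$\mathbb E[\mathbf 1_\Omega\theta_j(T)]\le\frac1N\sum_l\mathbb E\left[\frac T{\rho P_l}\mathbf 1\{T\le8P_l\}\right],$$
where $l$ runs over all interferers. The right side does not depend on $j$, and its sum over dyadic $T$ is at most $16/\rho$. So $\varepsilon(I)=2\,\mathbb E|Z\cap I|$ has total mass at most $C$.

*Averaging over $\mathbf s_k$.* The event $\Phi(I\cap Z)>\Phi(I)/2$ has probability at most $\varepsilon(I)\sup_In/\Phi(I)$. On the rest of $\Omega$, we have $\int_I\hat n\,dt/t\ge c\,\Phi(I)$. Given everything except $\mathbf s_k$, the variable $N\mu(I)$ has mean $Y$ and variance at most $2Y$. By Chebyshev's inequality when $Y\ge2x$, and trivially otherwise, it is at most $x$ with probability at most $16x/(Y+2)$. Now (12) gives (11). □

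The second lemma finds $D$ intervals of adequate mass, spaced at least as widely as the squares.

**Lemma 4.3.** *There is a constant $A$ with the following property. Let $\Lambda$ be dyadic and $1\le n_0\le N$. Suppose that for dyadic $u\ge1$,*

$$\Phi([u\Lambda,\infty))\ge AD^3/u\quad\text{whenever }u\le AD^2, \tag{13}$$

$$\max\{1,n(u\Lambda)\}\ge n_0u^{-30}. \tag{14}$$

*Then, with probability at least $0.95$, there are intervals $I_1,\dots,I_D\subset[\Lambda,\infty)$ with*

$$\inf I_{i+1}\ge(1+1/i)^2\sup I_i,\qquad N\mu(I_i)\ge\max\{1,\,c\,n_0i^{-64}\}. \tag{15}$$

*Proof.* All failure probabilities below refer to events intersected with $\Omega$.

*The first intervals.* Let $v$ be the largest dyadic number with $v^{32}\le n_0$. For each dyadic $1\le u<v$, cut $[u\Lambda,2u\Lambda)$ into $u$ pieces of equal length. Call a piece $I$ *good* if $N\mu(I)>n_0u^{-32}$. This threshold exceeds one.

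By (11) and (14), a piece fails to be good with probability at most $C/u+\varepsilon(I)/|I|$. The expected total length of such pieces is therefore bounded. Except with probability $0.01$, it is at most a constant $C_1$.

Choose good pieces $I_1,I_2,\dots$ greedily from the left, subject to the spacing in (15). Then $\inf I_i\ge i^2\Lambda$. The stretch from $\Lambda$ to $\sup I_i$ is covered by:

- the required gaps, of total length $2\log_2i$;
- pieces that are not good;
- for each $l\le i$, the piece $I_l$ and at most one piece in which the preceding gap ends, each of length at most $2/l^2$.

Hence $\sup I_i\le2^{C_2}i^2\Lambda$, where $C_2=C_1+7$. The same count shows that $I_i$ exists whenever $2^{C_2}i^2\le v$.

Keep the first $i_0$ intervals, where $i_0\ge0$ is the largest integer with $2^{C_2+2}i_0^2\le v$. They satisfy (15) and end no later than $v\Lambda/4$. For $i>i_0$ we have $n_0i^{-64}\le C$, so mass $1/N$ suffices for the rest.

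*The remaining intervals.* Start at $y=v\Lambda$ with $i=i_0+1$. Let $y'$ be least with $N\mu([y,y'])\ge1$, put $I_i=[y,y']$, and continue from $(1+1/i)^2y'$.

Call an interval *light* if its $\mu$-mass is less than $1/N$. Suppose the procedure stops before producing $I_D$. Then $[v\Lambda,\infty)$ is partitioned into at most $2D$ intervals. Each is light or is a gap $[y',(1+1/i)^2y')$, and the gaps have total length at most
$$\ell=\log_2(D^2/v)+C_2+2.$$
We show that such a partition is unlikely to exist.

Put $L=\lceil\ell+C_1+3\rceil$, so $2^L\le CD^2/v$. Rank the blocks of $[v\Lambda,\infty)$ by their values of $n$, say $n_{(1)}\ge n_{(2)}\ge\cdots$. For large $A$ and $l\le L$,

$$\sum_{i\ge l}n_{(i)}\ge\frac{AD^3}{2^lv}\ge cAD\,2^{L-l}. \tag{16}$$

To see this, delete the $l-1$ highest-ranked blocks, and let the leftmost surviving block start at $2^sv\Lambda$. There are $l-1-s$ deleted blocks to its right. Since $n(2T)\le2n(T)$, a surviving block and the run of deleted blocks following it have total value at most $2^{l-s}$ times that of the surviving block. Applying (13) with $u=2^sv$ gives (16).

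Let $l\le L$ be the first index with $n_{(l)}<D2^{(L-l)/2}$, or let $l=L+1$ if there is none. Cut each block of rank $i<l$ into $D$ pieces of equal length, and give each piece *weight* $1/D$. By (11), such a piece $I$ is light with probability at most $C2^{-(L-i)/2}+\varepsilon(I)/|I|$. The expected weight of the light pieces is thus bounded independently of $L$. If $C_1$ was chosen large enough, the non-light pieces have total weight at least $l-1-C_1$, except with probability $0.01$.

If $l\le L$, put $w=2^{(L-l)/2}$. The remaining blocks form at most $L\le D$ intervals, on which $n\le Dw$. Let $\omega\ge1$ be a large constant. For large $A$, (16) lets us cut from these blocks $M=\lceil4Dw^2\rceil$ disjoint bounded intervals, each with $\Phi$-mass $\omega$. Give each weight $1/(Dw)$, which is at most its length.

By (11), the expected number of light ones is at most $C(M+Dw)/\omega\le M/200$. Except with probability $0.01$, at least half are non-light, and these have total weight at least $2w\ge L-l+1$.

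In either case we have disjoint non-light pieces of total weight at least $L-C_1$. Each weight is at most $1/D$ and at most the length of its piece. At most $2D$ of these pieces meet two members of the partition, and the others must lie in gaps. This gives $\ell\ge L-C_1-2>\ell$, a contradiction. The total failure probability is at most $0.03+o(1)$. □

The third lemma converts these intervals into bounds on polynomials. Interpolation at the squares is a familiar device; see, for example, [14].

**Lemma 4.4.** *Assume the hypotheses of Lemma 4.3. With probability at least $0.9$, every $r$ of degree less than $D$ satisfies*

$$\max_{[0,\Lambda]}r^2\le7NW(r)/\Lambda. \tag{17}$$

*There is also a constant $A_0$ such that, for each dyadic $T\le\Lambda/4$ with $n(T)\ge A_0$, with probability at least $0.9$ every such $r$ satisfies*

$$\max_{[0,T/A_0]}r^2\le\frac{CN}{Tn(T)}\int_{[T/A_0,\,2T)}t\,r^2\,d\mu+\left(\frac T\Lambda\right)^{50}\frac{CN}{\Lambda n_0}W(r). \tag{18}$$

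*Proof.* In each $I_i$, choose an atom $t_i$ of $\mu$ at which $|r|$ is least. Then

$$r(t_i)^2\le\frac1{i^2\Lambda\,\mu(I_i)}\int_{I_i}t\,r^2\,d\mu. \tag{19}$$

By (15), $t_i/i^2$ is nondecreasing. Comparing factor by factor, the $i$th Lagrange basis polynomial is bounded in absolute value on $[0,\Lambda]$ by
$$\prod_{l\ne i}\frac{t_l}{|t_l-t_i|}\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
The Cauchy–Schwarz inequality, (19) and $\mu(I_i)\ge1/N$ give (17).

For (18), consider the blocks starting at $4^{-l}T$ for $0\le l<l_0$. If the constant $l_0$ is large, 25 of them have $\varepsilon$-mass at most $10^{-3}$. On each, $n\ge4^{-l_0}n(T)$. Choose $c$ small, and then $A_0\ge\max\{4^{l_0},1/c\}$. By (11), on $\Omega$ all 25 have $\mu$-mass at least $c\,n(T)/N$, except with probability $0.04$.

In each of these blocks choose an atom $\tau$ at which $|r|$ is least, and interpolate at all $D+25$ nodes. The new nodes differ from one another by factors of at least two, and they lie below $2T\le\Lambda/2$. On $[0,T/A_0]$, the basis polynomial of each $\tau$ is bounded by
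$$2^{24}\prod_{i\ge1}\left(1-\frac1{2i^2}\right)^{-1}\le C.$$
That of $t_i$ is bounded by $2(4T/(i^2\Lambda))^{25}$. Apply Cauchy–Schwarz with (15), (19) and the analogue of (19) for the new nodes. Since $\sum_ii^{-100+64-2}$ converges, (18) follows. □

*Proof of the theorem.* We will use the following consequence twice. If (13) and (14) hold with $\Lambda\ge4A_0t_0$ and $4A_0\le n_0\le N$, then

$$\Lambda n_0\le CN. \tag{20}$$

Indeed, take $T=\Lambda/4$, so that $n(T)\ge n_0/4$. Then (9) and (18) hold together with positive probability, which gives (20).

Each $j\in F$ with $\pi_j\ge T$ contributes at least $e^{-b}/2$ to $\Phi([T,\infty))$. By (6), $\Phi([T,\infty))\ge c_1N/T$ for dyadic $T\in[1,N^{9/10}]$, where $c_1=c_0e^{-b}/2$. Let $\Lambda$ be the largest dyadic number with
$$\Lambda\le\frac{c_1N}{AD^3}.$$
We may assume that $\Lambda$ exceeds any required constant, since otherwise (7) and (8) are trivial. Then (13) holds, because $AD^2\Lambda\le N^{4/5}$.

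We may also assume that

$$\max\{1,n(T)\}\ge NT^{-10}\quad\text{for all dyadic }T\ge\Lambda. \tag{21}$$

This is automatic for $T\ge N^{1/10}$. If $\Lambda<N^{1/10}$, then (8) holds, and so does (7) unless $\sum_j\pi_jH_j\le K\Lambda^2$. In that remaining case, let $\Lambda\le T<N^{1/10}$. At least half of the nodes counted in (6) then have $T\le\pi_j\le4\Lambda^2T^2/c_0$. Hence $n(T)\ge cN/T^4$, which gives (21).

*Step 1: many nodes have $\pi_j>\Lambda^{3/2}$.* By (21), condition (14) holds with $n_0=\max\{1,N\Lambda^{-10}\}$. Let $T$ be dyadic, with $A_0t_0\le T\le\Lambda^{4/5}$ and $n(T)\ge A_0$. For a polynomial satisfying (9), the last term of (18) is at most $C/\Lambda\le1/2$. So with probability at least $0.4$, such a polynomial exists and every such polynomial has
$$\int_{[T/A_0,\,2T)}t\,r^2\,d\mu\ge c\,Tn(T)/N.$$
These ranges of integration have bounded overlap, and $W(r)\le t_0$. Summing over $T$ and taking expectations gives
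$$\sum_{A_0t_0\le T\le\Lambda^{4/5}}Tn(T)\le CN,$$
where the terms with $n(T)<A_0$ add at most $C\Lambda\le CN$.

Fix a dyadic $T_1\ge\max\{1,2A_0t_0\}$. For $j\in F$ with $T_1\le\pi_j\le\Lambda^{3/2}$, take the largest dyadic $T\le\min\{\pi_j,\Lambda^{4/5}\}$. Then $Tn_j(T)\ge c\min\{\pi_j,\Lambda^{1/10}\}$. Therefore, for a constant $C_3$,

$$\sum_{j\in F:\ T_1\le\pi_j\le\Lambda^{3/2}}\min\{\pi_j,\Lambda^{1/10}\}\le C_3N. \tag{22}$$

By (6), there is a constant $T_2$ such that the nodes $j\in F$ with $T_1\le1/H_j<T_2$ have $\sum1/H_j\ge2C_3N$. We may assume $\Lambda^{1/10}\ge T_2$. Since $\pi_j\ge1/H_j$, (22) shows that those with $\pi_j\le\Lambda^{3/2}$ contribute at most $C_3N$ to this sum. So there is a set $F'\subset F$ of at least $\delta N$ nodes, where $\delta=C_3/T_2$, on which $\pi_j>\Lambda^{3/2}$ and $H_j>1/T_2$.

*Step 2: proof of (7).* Now put $n_0=e^{-b}\sum_{j\in F'}\Lambda/\pi_j$, which is at most $N$. For $u\le\Lambda^{1/2}$ we have $n(u\Lambda)\ge n_0$. For larger $u$, (21) gives $\max\{1,n(u\Lambda)\}\ge Nu^{-30}$. Thus (14) holds.

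Either $n_0<4A_0$ or (20) applies. In both cases $\sum_{j\in F'}1/\pi_j\le CN/\Lambda^2$. Hence

$$\text{at least }\delta N/2\text{ nodes of }F'\text{ have }\pi_j\ge U_0, \tag{23}$$

for some dyadic $U_0\ge c\Lambda^2\ge c'N^2/D^6$. Each of these nodes has $Q_j/Q_k=\pi_jH_j\ge U_0/T_2$. This proves (7).

*Step 3: proof of (8).* We may assume $D\le(N\log N)^{1/5}$. Then $\Lambda\ge N^{1/10}$, so (21) is automatic and (23) holds.

Suppose first that $\delta N/4$ nodes of $F$ have $\pi_j\ge N^3$. Take a dyadic $\Lambda'\in[N^2,2N^2)$. For $u\le AD^2$ we have $\Phi([u\Lambda',\infty))\ge cN\ge AD^3$. So Lemma 4.4 applies to $\Lambda'$ with $n_0=1$. Then (9) and (17) give $1\le7t_0/N$, which is false.

Thus at least $\delta N/4$ nodes of $F$ have $U_0\le\pi_j<N^3$. By summing a geometric series, we find a dyadic $U\in[U_0,N^3]$ with
$$M:=\#\{j\in F:\ U\le\pi_j<2U\}\ge cN(U_0/U)^{1/20}.$$
In particular, $M\ge cN^{17/20}$ and $UM\ge cNU_0$.

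Let $T'$ be the largest dyadic number at most $U\log N/(10b)$. By (10),
$$n(T')\ge MN^{-1/10}\ge cN^{3/4}\ge AD^3.$$
So (13) holds for the largest dyadic $\Lambda'\le T'/(AD^2)$. This $\Lambda'$ is of order $U\log N/D^2$, and it tends to infinity.

Put $n_0=e^{-b}M\Lambda'/(2U)$. This also tends to infinity, and it is at most $N$. We have $n(u\Lambda')\ge n_0$ for $u\le U/\Lambda'$, and $U/\Lambda'\ge N^{1/30}$. Hence (14) holds for $\Lambda'$, and (20) yields
$$CN\ge\Lambda'n_0\ge c\,\frac{UM\log^2N}{D^4}\ge c\,\frac{N^3\log^2N}{D^{10}}.$$
This proves (8). □

## 5 The Minimum-Energy Problem

Let $E^*(D)$ be the infimum of the average overhead $K^{-1}\sum_kE_k$ over all $D$-feasible power vectors, with $E^*(D)=\infty$ if there are none.

**Corollary 5.1.** *In the model of Section 2, for any sequence $D=D(N)$, the following hold with probability tending to one over the primary gains.*

*(a) If $D<c(N\log N)^{1/5}$, then $E^*(D)=\infty$.*

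*(b) If $D\ge C(N\log N)^{1/5}$, then*
$$c\max\{1,N^2/D^6\}\le E^*(D)\le C\max\{1,N^2/D^6\}. \tag{24}$$
*The same bounds hold if the largest overhead is minimized instead of the average.*

*(c) Channel inversion, $p_k=Q/H_k$, is $D$-feasible for some $Q$ if $D\ge CN^{1/3}$. It is $D$-feasible for no $Q$ if $D<cN^{1/3}$.*

*Proof.* The lower bounds follow from Theorem 4.1 and $\min_kQ_k\ge\gamma\sigma^2$. Under channel inversion all $Q_k$ are equal, so (7) forces $D^6\ge cN^2$.

The upper bounds follow from Theorem 3.1, where for (24) we use $\lfloor N^{1/3}\rfloor$ stages when $D>N^{1/3}$. Success with probability tending to one implies, by Markov's inequality, that the powers are $D$-feasible with probability tending to one. □

Table 1 compares the two allocations when $D=N^\theta$. For example, with $N^{1/4}$ stages channel inversion fails at every power level. The allocation (4) serves all nodes with overhead of order $\sqrt N$, and this order cannot be improved.

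| Stages $D=N^\theta$ | Channel inversion | Best allocation |
|---|---|---|
| $\theta\le1/5$ | infeasible | infeasible |
| $1/5<\theta<1/3$ | infeasible | $\Theta(N^{2-6\theta})$ |
| $\theta>1/3$ | $\Theta(1)$ | $\Theta(1)$ |

**Table 1. Energy overhead needed to serve all nodes with $D$-stage receivers.**

## 6 Conclusion

We have determined, up to constant factors, the trade-off between transmit energy and the number of receiver stages in a Rayleigh-faded multi-hop CDMA network at loads below one. In contrast to a single power-controlled cell, no fixed number of stages serves every node. The energy efficiency of the MMSE receiver can be kept, to within a constant, with order $N^{1/3}$ stages and no fewer. Below that point, halving the number of stages multiplies the bound $N^2/D^6$ by 64, until service becomes impossible at order $(N\log N)^{1/5}$.

The results are asymptotic, and the constants have not been optimized. The lower bound does not cover powers tuned to the cross gains or sequences, receivers outside the class (2), or networks that may drop a fixed fraction of their nodes. The trade-off at loads $\beta\ge1$ remains open.
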